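\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuu}{\nu_{\mathrm{uniq}}}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}

\title{A sharp threshold for maximum likelihood estimation\\ in Walsh exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how many independent uniform observations of $k$ binary variables are needed for the maximum likelihood estimator to exist in the exponential family with all interactions of order at most $q$. If $q\to\infty$ and $q=o(k)$, then $\binom kq/(2k\log 2)$ is a sharp threshold. The same value is asymptotically correct for large fixed $q$. As applications, we show that below the threshold the sample is determined by its marginals of order $q$, and that for each fixed $q\ge3$ the threshold is sharp along a set of $k$ of density one.
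\end{abstract}

\noindent\textbf{Key words:} maximum likelihood, Walsh functions, set of uniqueness, sharp threshold.\\
\textbf{Mathematics Subject Classification (2020):} 62H17, 62F10, 60D05.

\section{Introduction and preliminaries}

Log-linear models are the standard description of dependence in categorical data. For $k$ binary variables, the model with all interactions of order at most $q$ is the exponential family spanned by the Walsh functions of degree at most $q$. For $q=o(k)$ it has about $\binom kq$ parameters. In this paper we show that for large $q$ and uniform $i.i.d.$ data the maximum likelihood estimator (MLE) begins to exist at the sample size
\begin{equation}\label{e.nstar}
n^*=\frac{1}{2k\log 2}\binom kq .
\end{equation}
This is the number of parameters divided by twice the entropy of one observation.

For a given sample the existence of MLE was characterized by Barndorff-Nielsen \cite{BN} and Haberman \cite{Ha}. The polyhedral theory is developed by Fienberg and Rinaldo \cite{FR} and by Wang, Rauh and Massam \cite{WRM}. Kahle \cite{Ka} shows that fewer than $2^q$ observations never suffice in our model. Johnson and Sullivant \cite{JS} study the least sample size for which MLE exists with positive probability. For typical samples, sharp transitions are known in logistic regression, see Cover \cite{Co} and Cand\`es and Sur \cite{CS}.

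Our starting point is the paper of Bogdan, Bosy and Skalski \cite{BBS}. They prove that MLE exists precisely when the sample is a set of uniqueness for the non-negative functions in the space of exponents. They obtain the sharp thresholds $\log_2k$ for $q=1$ and $k2^k\log2$ for $q=k$, and leave open the sharp threshold for general $q$ \cite[Section 5]{BBS}. Skalski and Stroi\'nski \cite{SS} construct deterministic sets of uniqueness with $O(k^{\lfloor q/2\rfloor})$ points. We answer the question of \cite{BBS} in the whole range $q\to\infty$, $q=o(k)$. For fixed $q$ our answer is partial, see Remark~\ref{r.open}.

Several ideas come from other fields. Donoho and Tanner \cite{DT} show that for a Gaussian projection to $\R^N$ of a simplex with $K$ vertices, where $K/N$ is large, most sets of vertices span faces up to the size $N/(2\log(K/N))$. Formally this gives \eqref{e.nstar}, although our projection is deterministic. Our proof of non-existence starts from the Hebbian energy of higher-order associative memories, see Baldi and Venkatesh \cite{BV}, Newman \cite{Ne}, and Bovier and Niederhauser \cite{BoN}. At our sample sizes its extrema are close to the sample points but need not coincide with them, so it has to be corrected. Correction in stages goes back to Kim and Roche \cite{KR}, and we control the stages by a variant of the one-block decoupling of O'Donnell and Zhao \cite{OZ}. The proof of existence uses a Riesz product, truncated as in the second moment method of Talagrand \cite{Ta}.

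Section~\ref{s.main} states the main theorem and proves it, except for the construction of the correction, which occupies Section~\ref{s.corr}. Section~\ref{s.app} contains the applications. Auxiliary lemmas are proved in Appendix~\ref{s.proofs}.

\subsection{Walsh exponential families}

Let $Q_k=\{-1,1\}^k$, with the uniform probability and the coordinatewise product $xy$. For $S\subset\{1,\dots,k\}$ let $w_S(x)=\prod_{j\in S}x_j$, and let
\[
\B=\B^k_q=\operatorname{Lin}\{w_S:|S|\le q\},\qquad \B_+=\{\phi\in\B:\phi\ge0\}.
\]
The family $e(\B)$ consists of the densities proportional to $e^\phi$, $\phi\in\B$. A set $U\subset Q_k$ is \emph{of uniqueness} for $\B_+$ if no non-zero function in $\B_+$ vanishes on $U$. By \cite[Theorem 2.2]{BBS}, MLE exists for $e(\B)$ and a sample exactly when the sample points form such a set. Let $X_1,X_2,\dots$ be independent and uniform on $Q_k$, with coordinates $X_{ij}$, and let
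\[
\nuu=\inf\{n:\{X_1,\dots,X_n\}\text{ is of uniqueness for }\B_+\}.
\]

\subsection{Conventions and known inequalities}

Throughout, $k\to\infty$ and $q=q(k)$ satisfies $3\le q=o(k)$. Inequalities are asserted for large $k$. We put $N=\binom kq$ and $N'=\binom{k-1}{q-1}=qN/k$, so that
\[
N\ge (k/q)^q,\qquad N'\ge(k/q)^{q-1},\qquad \log N\le q\log(ek/q)=o(k).
\]
A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. We write \emph{whp} for ``with probability tending to one''. The letters $C,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. We write $|v|$ for the Euclidean norm, $\|B\|$ for the operator norm and $\|Z\|_s$ for the $L^s$ norm of a random variable or vector. For $0<\theta\le1$,
\begin{equation}\label{e.count}
\sum_{j\le\theta k}\binom kj\le(e/\theta)^{\theta k}\le e^{2k\theta^{3/4}}.
\end{equation}
We use the following known results, in which $\epsilon$ is a vector of independent symmetric signs.

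\begin{itemize}
\item[(K1)] (Hypercontractivity, \cite[Chapter 9]{OD}, \cite[Section 3.2]{PG}.) Let $F$ be a polynomial of degree at most $d$ in $\epsilon$, either real-valued or homogeneous with values in a normed space. Then $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for $p\ge2$. If $F$ is real, then $\|F\|_2\le e^d\|F\|_1$.
\item[(K2)] Let the rows of a matrix $B$ have length at most $\sigma$. Let $\omega_a\ge0$, $\sum_a\omega_a\le1$ and $p,s\ge2$. By Khintchine's inequality and concentration of Rademacher sums \cite[Theorem 4.7]{LT},
\[
\Big\|\Big(\sum_a\omega_a|(B\epsilon)_a|^p\Big)^{1/p}\Big\|_s\le\sqrt p\,\sigma+C\sqrt s\,\|B\|\max_a\omega_a^{1/p}.
\]
\item[(K3)] (A.~A.~Markov.) A polynomial $g$ of degree at most $m$ with values in a normed space satisfies $\max_{[0,1]}\|g'\|\le2m^2\max_{[0,1]}\|g\|$.
\item[(K4)] (\cite[Theorem 1.1]{Tr}.) If $V_i\in\R^d$ are independent, $|V_i|\le1$ and $\|\sum\EE V_iV_i^\top\|\le1$, then $\PP(\|\sum V_iV_i^\top\|\ge t)\le d(e/t)^t$ for $t\ge e$.
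\item[(K5)] (\cite[Theorem 5.62]{Ve}.) If $V_1,\dots,V_n\in\R^N$ are independent unit vectors with $\EE V_iV_i^\top=I/N$ and $n\le N$, then their Gram matrix $G$ satisfies
\[
\EE\|G-I\|\le C\Big(\log n\cdot\EE\max_i\sum_{i'\ne i}\ip{V_i}{V_{i'}}^2\Big)^{1/2}.
\]
\end{itemize}

\subsection{Kernels and tails}

The next three lemmas are proved in Appendix~\ref{s.proofs}. Let $K_r=\binom kr^{-1}\sum_{|S|=r}w_S$.

\begin{lemma}\label{l.kernel}
Let $1\le r\le k/150$ and let $z\in Q_k$ have $\theta k$ negative coordinates. If $\theta\le1/2$, then $|K_r(z)|\le e^{-r\theta}$. If $\theta\le1/4$, then $K_r(z)\ge-3r/k$.
\end{lemma}

Put $z_0=k^{-9/8}$. We call a random variable $Z$ \emph{tame} if $|Z|\le1$ and $\PP(|Z|>z)\le\exp(-kz^{2/q}/24)$ for all $z\ge z_0$.

\begin{lemma}\label{l.tame}
Let $d\in\{q-1,q\}$, and let $Y\le1$ be the norm of a polynomial as in {\rm(K1)} with $\EE Y^2\le(2q/k)^d$. Then
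\begin{equation}\label{e.tail}
\PP(Y>y)\le\exp(-ky^{2/d}/24)\quad\text{if }ky^{2/d}\ge30q.
\end{equation}
If $d=q$, then $Y$ is tame, and if $d=q-1$, then $Y^2$ is tame. Uniformly over tame $Z$,
\begin{equation}\label{e.negl}
\EE\big[\exp(k|Z|^{2/q}/48);\ |Z|>z_0\big]\quad\text{is negligible.}
\end{equation}
\end{lemma}

\begin{lemma}\label{l.mart}
Let $n\le N/k$ and let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_i)$. Assume that, given $\mathcal F_{i-1}$, the variable $Z_i$ is tame and has second moment at most $A/N$. Then for $1\le\ell\le4k$,
\[
\PP\Big(\Big|\sum_i\big(Z_i-\EE[Z_i|\mathcal F_{i-1}]\big)\Big|>(96+A)\sqrt{\ell/k}\Big)\le4e^{-\ell}.
\]
\end{lemma}

\section{Main results}\label{s.main}

\begin{theorem}\label{t.main}
For every $\varepsilon\in(0,1)$ there is $q_0$ such that if $q_0\le q=o(k)$, then
\[
\PP\big((1-\varepsilon)n^*<\nuu\le(1+\varepsilon)n^*\big)\to1\quad\text{as }k\to\infty .
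\]
In particular, if $q\to\infty$ and $q=o(k)$, then $\binom kq/(2k\log2)$ is a sharp threshold for the existence of MLE for $e(\B^k_q)$ and uniform $i.i.d.$ samples.
\end{theorem}

In what follows $\alpha>0$ is fixed and
\[
n=\lfloor\alpha N/k\rfloor .
\]
Theorem~\ref{t.main} follows from Theorems~\ref{t.exist} and~\ref{t.non} with $\alpha=(1\pm\varepsilon)/(2\log2)$.

\subsection{Existence of MLE}

We construct a non-negative function whose moments of orders $1,\dots,q$ are nearly $\lambda$ times those of the sample, where $\lambda>1$.

\begin{theorem}\label{t.exist}
If $\alpha>1/(2\log2)$, then there is $q_0(\alpha)$ such that $\nuu\le n$ whp for $q\ge q_0(\alpha)$.
\end{theorem}

\begin{proof}
Fix $\lambda>1$ with $\gamma:=\lambda^2/\alpha<2\log2$, and put $\eta=(\log2-\gamma/2)/3$. Let
\[
D=\sum_{r=1}^q\binom kr=(1+o(1))N,\qquad \kappa=\frac1D\sum_{1\le|S|\le q}w_S,\qquad b=\frac{\lambda D}n=O(k).
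\]
Then $\EE\kappa^2=1/D$, and $\kappa$ is tame by Lemma~\ref{l.tame}. Let $\chi$ be $b\kappa\one_{|\kappa|\le z_0}$ minus its mean. Thus $\max|\chi|=o(1)$, and $\|\chi-b\kappa\|_2$ is negligible. For $y\in Q_k$ define
\[
W(y)=\prod_{i=1}^n\big(1+\chi(X_iy)\big),\qquad h(y)=\sum_{i=1}^n\chi(X_iy).
\]
Put $M=e^{(\gamma/2+\eta)k}$, $\widetilde W=W\one_{W\le M}\ge0$ and $\Delta=\widetilde W-1-h$. Let $\Pi$ be the orthogonal projection of $L^2(Q_k)$ onto $\B$. We claim that
\begin{equation}\label{e.claim}
\EE\|\Pi\Delta\|_{L^2(Q_k)}^2=o(e^{-2q}).
\end{equation}

This implies the theorem. Indeed, let $\phi\in\B_+$ have mean $1$ and vanish on the sample. Then $\ip{\phi}{\kappa(X_i\,\cdot)}=-1/D$ in $L^2(Q_k)$, and $\|\phi\|_2\le e^q$ by (K1). Hence
\[
0\le\ip{\phi}{\widetilde W}\le1-\lambda+e^q\|\Pi\Delta\|_{L^2(Q_k)}+o(1),
\]
which whp is impossible.

To prove \eqref{e.claim}, let $c(z)=\EE\Delta(y)\Delta(yz)$, which does not depend on $y$. The left side of \eqref{e.claim} is the average of $(1+D\kappa(z))c(z)$ over $z\in Q_k$. Write $W,W'$ for $W(y),W(yz)$. Up to a negligible error,
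\[
\Gamma(z):=n\,\EE\chi(X_1)\chi(X_1z)=nb^2\kappa(z)/D=(\gamma+o(1))k\kappa(z).
\]
Since $\EE W=1$ and $|h|\le n$,
\begin{equation}\label{e.crude}
|c(z)|\le\EE\widetilde W\widetilde W'+3(n+1)^2\le\min\{e^{\Gamma(z)},M\}+3(n+1)^2 .
\end{equation}
We divide $Q_k$ into three regions.

\emph{The region $|\kappa(z)|>96^{-3}$.} Let $\theta k$ be the distance from $z$ to the nearer constant vector. Lemma~\ref{l.kernel} gives $|\kappa(z)|\le D^{-1}\sum_{r=1}^q\binom kre^{-r\theta}\le2e^{-q\theta}$, so $\theta\le C/q$. If $q_0$ is large, then by \eqref{e.count} the region has measure at most $2^{1-k}e^{\eta k}=2e^{-\eta k}/M$. By \eqref{e.crude} its contribution is negligible.

\emph{The region $z_0<|\kappa(z)|\le96^{-3}$.} Here $\Gamma\le2k|\kappa|\le k|\kappa|^{2/q}/48$. The contribution is negligible by \eqref{e.crude} and \eqref{e.negl}.

\emph{The region $|\kappa(z)|\le z_0$.} Here $\Gamma=o(1)$. Let $a\in\{0,1\}$ and $d=\eta/\gamma$. Taylor's formula, applied to each of the $n$ independent factors, gives
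\[
\EE W^{1+d}(W')^a=\exp\big(k\gamma d(1+d)/2+o(k)\big).
\]
Therefore
\[
\EE[W(W')^a;\,W>M]\le M^{-d}\,\EE W^{1+d}(W')^a=\exp\big(-k\eta^2/(2\gamma)+o(k)\big).
\]
So replacing $\widetilde W$ by $W$ changes $c(z)$ negligibly. After this replacement, orthogonality gives $c(z)=\sum_{j\ge2}\binom nj(\Gamma/n)^j$, which is at most $\Gamma^2$ in absolute value. By (K1) the contribution of the region is at most
\[
Ck^2\big(\EE\kappa^2+D\,\EE|\kappa|^3\big)\le C3^qk^2N^{-1/2}\le C3^qq^2(q/k)^{q/2-2}.
\]
This is $o(e^{-2q})$ for $5\le q=o(k)$.
\end{proof}

\subsection{Non-existence of MLE}\label{s.non}

Here and in Section~\ref{s.corr} we assume $\alpha\le1$. We work in $\R^N$, with coordinates indexed by the sets $S$ of size $q$. Let $\pi_j$ be the projection onto the coordinates $S\ni j$, so that $\sum_j\pi_j=qI$. Put $\beta=\sqrt{q/k}$ and define the unit vectors
\[
T(x)=N^{-1/2}(w_S(x))_{|S|=q},\qquad a_j(x)=\pi_jT(x)/\beta .
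\]
For $j\ne l$ we have
\begin{equation}\label{e.gram}
\ip{a_j(x)}{T(x)}=\beta,\qquad \ip{a_j(x)}{a_l(x)}=\frac{q-1}{k-1},\qquad \frac1k\sum_ja_j(x)=\beta T(x).
\end{equation}
Also, $\ip{T(x)}{T(y)}=K_q(xy)$. We write $T_i=T(X_i)$, $a_{ij}=a_j(X_i)$ and $H_i=\sum_{i'\ne i}T_{i'}$. For a fixed vector $v$ with $|v|\le1$, the variable $\ip v{T_i}$ is centered and tame, with variance $|v|^2/N$.

Let $x^J$ be $x$ with the signs reversed on $J$, where $|J|=\theta k\le k/2$. Then
\begin{equation}\label{e.flip}
T(x^J)=T(x)-2\beta\sum_{j\in J}a_j(x)+r_J\rho_J(x).
\end{equation}
The last term has coordinates $f(|S\cap J|)T(x)_S$, where $f(a)=(-1)^a-1+2a$. For $|J|\ge2$ we let $r_J$ be its length, so that $|\rho_J(x)|=1$. For $|J|=1$ we put $r_J=0$ and $\rho_J=0$. Since $f(a)^2\le8a(a-1)$, we have $r_J\le3q\theta$. Let $\V$ be the set of all the vectors $T(x)$, $a_j(x)$ and $\rho_J(x)$. It has at most $e^{2k}$ elements.

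\begin{lemma}\label{l.sample}
Let $\theta_0=\theta_0(k)\in[1/k,1/4]$ and write $Z_i(v)=\ip v{T_i}$. The following hold whp.
\begin{itemize}
\item[(a)] $\sum_i|Z_i(v)|^{2/3}\one_{|Z_i(v)|>z_0}\le C$ and $\sum_iZ_i(v)^2\one_{|Z_i(v)|\le z_0}\le3/k$ for all $v\in\V$.
\item[(b)] $|Z_{i'}(T_i)|\le z_0$ and $|Z_{i'}(a_{ij})|\le z_0$ for all $i'\ne i$ and all $j$.
\item[(c)] The Gram matrix of $T_1,\dots,T_n$ has all eigenvalues at least $1/2$.
\item[(d)] $\sum_iZ_i(v)\one_{|Z_i(v)|\le z_0}\le\sqrt{2\alpha\log2}+o(1)$ for all $v=T(y)$, $y\in Q_k$.
\item[(e)] $|\ip{H_i}{\rho_J(X_i)}|\le C_1\theta_0^{3/8}+o(1)$ for all $i$ and $1\le|J|\le\theta_0k$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{s.psample}. Part (d) is the source of the constant $2\log2$. We now perturb $\sum_iT_i$ so that the corresponding polynomial attains its maximum at every sample point.

\begin{definition}
For $u\in\R^N$ let $\Lambda(u)$ be the largest of the numbers $|\ip u{T(y)}|$ and $|\ip u{\rho_J(X_i)}|$, where $y\in Q_k$, $i\le n$ and $1\le|J|\le k/2$. We call $u$ an \emph{$\eta$-correction} if for all $i$ and $j$,
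\begin{equation}\label{e.corr}
\ip{H_i+u}{T_i}=0,\qquad \ip{H_i+u}{a_{ij}}\ge-\eta\beta,\qquad \Lambda(u)\le\eta .
\end{equation}
\end{definition}

\begin{proposition}\label{p.corr}
For every $\eta\in(0,1)$ there is $\tau_0>0$ such that if $\alpha/q\le\tau_0$, then whp an $\eta$-correction exists.
\end{proposition}

We prove this in Section~\ref{s.corr}.

\begin{theorem}\label{t.non}
Assume that either
\begin{itemize}
\item[(i)] $\alpha<1/(2\log2)$ and $q\ge q_0(\alpha)$, where $q_0(\alpha)$ is large enough, or
\item[(ii)] $q\ge3$ is fixed and $\alpha$ is small enough, depending on $q$.
\end{itemize}
Then whp $\{X_1,\dots,X_n\}$ is the zero set of a function in $\B_+$, and every function on this set extends to an element of $\B$. In particular, $\nuu>n$ whp.
\end{theorem}

\begin{proof}
We will choose $\theta_0$ and $\eta$ so that $q\theta_0$ is constant and
\begin{equation}\label{e.param}
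5\eta+3C_1\theta_0^{3/8}\le\frac1{2(1+q\theta_0)},\qquad \alpha/q\le\tau_0(\eta).
\end{equation}
Assume the conclusions of Lemma~\ref{l.sample}, let $u$ be an $\eta$-correction, and put
\[
F(y)=\Big\langle\sum_iT_i+u,\ T(y)\Big\rangle .
\]
Let $U=\{X_1,\dots,X_n\}$ for odd $q$, and $U=\{\pm X_1,\dots,\pm X_n\}$ for even $q$. Then $F=1$ on $U$. We show that $F<1$ elsewhere.

Suppose that $y\notin U$ is within distance $\theta_0k$ of $U$. We may assume $y=X_i^J$ with $|J|=\theta k$ and $0<\theta\le\theta_0$. By \eqref{e.flip}, \eqref{e.corr} and Lemmas~\ref{l.kernel} and~\ref{l.sample}(e),
\[
F(y)=K_q(X_iy)+\ip{H_i+u}{T(y)}\le e^{-q\theta}+q\theta\big(5\eta+3C_1\theta_0^{3/8}+o(1)\big).
\]
This is less than $1$, by \eqref{e.param} and the inequality $1-e^{-x}\ge x/(1+x)$.

Now let $y$ be farther than $\theta_0k$ from $U$, and let $Z_i=K_q(X_iy)$. By Lemma~\ref{l.sample}(a) and (d), for every fixed $z>0$,
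\begin{equation}\label{e.far}
F(y)\le\sqrt{2\alpha\log2}+\eta+Cz^{1/3}+\sum_{i:\,Z_i>z}Z_i+o(1).
\end{equation}

In case (i) choose $L\ge1$ with $\sqrt{2\alpha\log2}+Ce^{-L/3}<1$, and put $z=e^{-L}$ and $\theta_0=L/q$. By Lemma~\ref{l.kernel} the sum in \eqref{e.far} is empty; the second part of that lemma covers odd $q$ and $y$ close to $-X_i$. Choose $\eta$ small, and then $q_0$ large. Then \eqref{e.param} holds and $F(y)<1$.

In case (ii) fix $\theta_0\le1/(4q)$ with $3C_1\theta_0^{3/8}\le1/5$. Let $o_i=\ip{X_i}y/k$. Comparing sampling with and without replacement, we get
\[
Z_i=o_i^q+O(1/k)\le(1-2\theta_0)o_i^2+O(1/k).
\]
The sum in \eqref{e.far} has at most $Cz^{-2/3}$ terms, by (a). The unit vectors $X_i/\sqrt k$ have pairwise scalar products $o(1)$, by (b). So the sum is at most $1-2\theta_0+o(1)$. Choose $z$, $\eta$ and then $\alpha$ small. Again \eqref{e.param} holds and $F(y)<1$.

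For odd $q$ the function $1-F$ has the required zero set, and the extension property follows from (c). For even $q$ we apply the above in $Q_{k+1}$, with the same $\alpha$, to the points $\epsilon_i(1,X_i)$, where $\epsilon_i$ are independent signs. Their number is some $n'\ge n$. The function $\phi(x)=1-F(1,x)$ lies in $\B_+$ and has zero set $\{X_1,\dots,X_{n'}\}$, and this set has the extension property. It remains to add to $\phi$ a small positive multiple of a function in $\B$ that equals $0$ at $X_1,\dots,X_n$ and $1$ at the other zeros.
\end{proof}

\section{Construction of the correction}\label{s.corr}

We prove Proposition~\ref{p.corr} separately for $q>\log^2k$ and for $q\le\log^2k$. By Lemma~\ref{l.sample}(c), any errors $e=(e_i)$ in the equalities of \eqref{e.corr} can be removed by adding to $u$ a vector of length at most $2|e|$. So it suffices to obtain $|e|=o(1/k)$, together with the two inequalities for a constant smaller than $\eta$.

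\subsection{Large orders}

Let $q>\log^2k$. Put $t=\eta/3$ and $\delta=C_2\sqrt{(\log N)/k}$, where $C_2$ is large. Then $\delta=o(1)$ and $\delta^2=o(\beta)$. Let $W_i=\sum_{i'<i}T_{i'}$. We will construct $u$ such that whp
\begin{equation}\label{e.half}
\sum_i\ip{W_i+u}{T_i}^2=o(k^{-2}),\qquad \min_{i,j}\ip{W_i+u}{a_{ij}}\ge-(t+o(1))\beta,\qquad \max_{v\in\V}|\ip uv|=o(1).
\end{equation}
Adding the analogous vector for the reversed order of the sample then proves the proposition.

Let $P_i$ be the orthogonal projection onto $\operatorname{Lin}\{T_{i'}:i'<i\}$, and $\Pi_x$ that onto $\operatorname{Lin}\{a_j(x):j\le k\}$. The matrix $\EE\Pi_{X_1}$ has trace $k$ and commutes with the action of the symmetries of the cube, so it equals $(k/N)I$. The Gram matrix of the $a_j(x)$ does not depend on $x$, so $|\Pi_xv|$ is the norm of a homogeneous polynomial of degree $q$ in $x$. Since $k\le2^q$, Lemma~\ref{l.tame} shows that $|\Pi_{X_1}v|$ is tame for $|v|\le1$.

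Let $\zeta_i(x)$ be the shortest vector in the range of $\Pi_x$ such that
\[
\ip{W_i+\zeta_i(x)}{a_j(x)}\ge-t\beta\quad\text{for all }j,
\]
and let $B_i=\{x\in Q_k:\zeta_i(x)\ne0\}$.

\medskip\noindent\emph{Step 1. Whp $|\ip{W_i}{T_i}|\le\delta$ and $|\zeta_i(X_i)|\le\delta$ for all $i$.}

The first bound follows from Lemma~\ref{l.mart}, applied given $X_i$. By \eqref{e.gram}, the Gram matrix of the vectors $a_{ij}-\beta T_i$, $j\le k$, has norm at most $1$. Put $y_j=\ip{W_i}{a_{ij}-\beta T_i}$ and $r=\lceil\log N/\log k\rceil$. The unit spheres of the $r$-dimensional coordinate subspaces of $\R^k$ have $1/2$-nets with at most $(5k)^r\le N^4$ points in total. So Lemma~\ref{l.mart} with $\ell=6\log N$ gives whp, for all $i$,
\[
\sum_{j\in J}y_j^2\le C(\log N)/k\quad\text{whenever }|J|\le r.
\]
Let $J=\{j:y_j<-t\beta/2\}$. If $|J|\ge r$, then $rt^2q\le C\log N$, which is false because $q/\log k\to\infty$. So the bound applies to $J$, and it also gives $|J|\beta^2=o(1)$. The scalar products $\ip{a_{ij}}{a_{il}}$ are non-negative, so $\sum_{j\in J}|y_j|a_{ij}$ satisfies the inequalities defining $\zeta_i(X_i)$. Its squared length is at most $(1+|J|\beta^2)\sum_{j\in J}y_j^2\le\delta^2$.

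\medskip\noindent\emph{Step 2. Whp, for all $i$ and all $v\in\V$,}
\begin{equation}\label{e.rare}
2^{-k}\sum_{x\in B_i}|\Pi_xv|^2\le1/N .
\end{equation}

Fix $i$ and a unit vector $v$. Consider the probability $\mu(x)=2^{-k}(N/k)|\Pi_xv|^2$ on $Q_k$; we need $\mu(B_i)\le1/k$. Call $x,x'$ \emph{separated} if $|\ip x{x'}|\le k/2$. The points not separated from a given one have $\mu$-measure at most $2Ne^{-k/8}$. Let $r=\lceil C_3k/(t^2q)\rceil$, so that $r\log k=o(k)$. If $\mu(B_i)>1/k$, then $r$ independent points with law $\mu$ lie in $B_i$ and are pairwise separated with probability at least $(2k)^{-r}$.

On the other hand, fix pairwise separated points $x^1,\dots,x^r$. If all of them lie in $B_i$, then for one of the $k^r$ choices of $j_1,\dots,j_r$ the vector $a=\sum_ba_{j_b}(x^b)$ satisfies $\ip{W_i}a<-rt\beta$. For separated $x,x'$ we have $|\ip{a_j(x)}{a_l(x')}|\le e^{-q/5}$, by Lemma~\ref{l.kernel} applied to the coordinates other than $j,l$. Hence $|a|\le\sqrt{2r}$ and $\ip{W_i}{a/|a|}<-\sqrt{C_3/2}$. For large $C_3$ this has probability at most $4e^{-4k}$, by Lemma~\ref{l.mart}. Fubini's theorem now gives
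\[
\PP(\mu(B_i)>1/k)\le(2k)^rk^r\,4e^{-4k}\le e^{-3k},
\]
and a union bound completes the step.

\medskip\noindent\emph{Step 3. Whp, for all $i$,}
\begin{equation}\label{e.regular}
2^{-k}\sum_{x\in B_i}|\Pi_x(I-P_i)v|^2\le C_4/N\quad\text{for all }v\in\V .
\end{equation}

Let $v'=v-\sum Z_{i'}(v)T_{i'}$, where the sum is over $i'<i$ with $|Z_{i'}(v)|>z_0$. By Lemma~\ref{l.sample}(a), the absolute values of its coefficients add up to at most $C$. Therefore $v'$ satisfies \eqref{e.rare} with the bound $C/N$. By (a) and (b), the vector $(\ip{v'}{T_{i'}})_{i'<i}$ has length at most $C/\sqrt k$, so $|P_iv'|\le C/\sqrt k$ by (c). Thus the average of $|\Pi_xP_iv'|^2$ over the whole cube is at most $C/N$. Since $(I-P_i)v=v'-P_iv'$, we get \eqref{e.regular}. We also note that (a)--(c) give $|P_ia_{ij}|\le C/\sqrt k$.

\medskip\noindent\emph{Step 4. Definition of $u$.}

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and write $\zeta_i=\zeta_i(X_i)$. Starting from $u_0=0$, put
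\[
\xi_i=(I-P_i)(\zeta_i+\lambda_iT_i),\qquad \bar\xi_i=\EE[\xi_i|\mathcal F_{i-1}],\qquad u_i=u_{i-1}+\xi_i-\bar\xi_i,
\]
where
\[
\lambda_i=-\frac{\ip{u_{i-1}+W_i+(I-P_i)\zeta_i}{T_i}}{|(I-P_i)T_i|^2}.
\]
As an exception, we put $\xi_i=0$ if \eqref{e.regular} fails for this $i$, if $|\zeta_i|>\delta$, or if $\lambda_i$ is undefined or $|\lambda_i|>6\delta$. Let $u=u_n$.

For every $v$ we have $|\ip{\xi_i}v|\le7\delta|\Pi_{X_i}(I-P_i)v|$. In particular $|\bar\xi_i|\le\sqrt{k/N}$. Condition \eqref{e.regular} is $\mathcal F_{i-1}$-measurable. So for $v\in\V$ the variable $\ip{\xi_i}v/(7\delta)$ is conditionally tame, with second moment at most $C/N$. Lemma~\ref{l.mart} with $\ell=3k$ gives $\max_{v\in\V}|\ip uv|\le C\delta$ whp. With $\ell=3\log N$ it gives whp, for all $i$ and all $v\in\{T_i,a_{i1},\dots,a_{ik}\}$,
\begin{equation}\label{e.small}
|\ip{u_{i-1}}v|+|\ip{u-u_i}v|\le C\delta^2=o(\beta).
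\end{equation}
Here we condition on $X_i$ for the first term and on $\mathcal F_i$ for the second.

By Step 1 and \eqref{e.small}, the numerator of $\lambda_i$ is at most $3\delta$ in absolute value. The denominator is at least $1/2$, by Lemma~\ref{l.sample}(c). So whp the exception never occurs. Then $\ip{u_{i-1}+W_i+\xi_i}{T_i}=0$. The later increments are orthogonal to $T_i$, so $\ip{W_i+u}{T_i}=-\ip{\bar\xi_i}{T_i}$. Moreover,
\[
\EE\sum_i\ip{\bar\xi_i}{T_i}^2\le nk/N^2\le1/N .
\]
Finally, by \eqref{e.small},
\[
\ip{W_i+u}{a_{ij}}=\ip{W_i+\zeta_i}{a_{ij}}+\lambda_i\beta-\ip{\zeta_i+\lambda_iT_i}{P_ia_{ij}}+o(\beta)\ge-(t+o(1))\beta .
\]
This proves \eqref{e.half}.\qed

\subsection{Small orders}\label{s.small}

Let $q\le\log^2k$. Now a correction may create new violations of \eqref{e.corr}, so we iterate. Put $\tau=\alpha/q$ and assume $\tau\le1/9$. We have $n/N'\le\tau$, $n\ge k^{q/2}$ and $\log N\le\log^3k$. We fix $\vartheta=1/400$.

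The following variant of one-block decoupling \cite{OZ} is proved in Appendix~\ref{s.pdec}.

\begin{lemma}\label{l.dec}
Let $X=(X_\nu)$ and $\epsilon=(\epsilon_\nu)$ be independent families of independent symmetric signs. Let $F_\nu$ be polynomials in $X$ of degree less than $m$ with values in a normed space, and assume that $F_\nu$ does not depend on $X_\nu$. Then for $s\ge1$,
\[
\Big\|\sum_\nu X_\nu F_\nu\Big\|_s\le2m^2\Big\|\sum_\nu\epsilon_\nu X_\nu F_\nu\Big\|_s .
\]
\end{lemma}

For an $n\times k$ array $c$, let $\bar c_i$ be the mean of its $i$-th row and let $|c|_\infty=\max|c_{ij}|$. Put
\[
\Row_p(c)=\max_i\Big(\frac1k\sum_j|c_{ij}|^p\Big)^{1/p},\qquad \Col_p(c)=\max_j\Big(\frac1n\sum_i|c_{ij}|^p\Big)^{1/p},
\]
\[
u(c)=\beta\sum_{i,j}c_{ij}a_{ij},\quad h_{ij}(c)=\sum_{i'\ne i,\,l}c_{i'l}\ip{a_{ij}}{a_{i'l}},\quad \sigma(c)^2=\max_{i,j}\sum_{i'\ne i,\,l}c_{i'l}^2\ip{a_{ij}}{a_{i'l}}^2 .
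\]
The array $h(c)$ describes the effect of $u(c)$ at $X_i$ that is due to the other sample points. By \eqref{e.gram},
\begin{equation}\label{e.effect}
\frac{\ip{u(c)}{a_{ij}}}\beta=\frac{k-q}{k-1}c_{ij}+\frac{(q-1)k}{k-1}\bar c_i+h_{ij}(c),\qquad \ip{u(c)}{T_i}=q\bar c_i+\bar h_i(c).
\end{equation}
For $i'\ne i$ we define the weights $\omega^{ijl}_{i'}=\ip{a_{ij}}{a_{i'l}}^2/|\pi_la_{ij}|^2$ and the vectors $V_{ii'}=(\ip{a_{ij}}{a_{i'j}})_{j\le k}$. Note that $\sum_l|\pi_la_{ij}|^2=q$.

\begin{lemma}\label{l.omega}
There is an event $\Omega$ with $\PP(\Omega^c)\le\exp(-k^{\vartheta/2})$ on which the following hold for all indices and all arrays $c$.
\begin{itemize}
\item[(a)] $\max_{i'}\omega^{ijl}_{i'}\le1/k$, $\ \sum_{i'}\omega^{ijl}_{i'}\le9\tau$ and $\sigma(c)\le3\Col_{2q}(c)$.
\item[(b)] The Gram matrix $G$ of all the $a_{ij}$, and the matrices $\sum_{i'}V_{ii'}V_{ii'}^\top$, have norms at most $k^\vartheta$.
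\item[(c)] $\sum_{i,j}c_{ij}^2\ip{a_{ij}}v^2\le Cq\theta^{-3/4}\Row_4(c)^2$ for $v=\rho_J(y)$ with $\theta=|J|/k$, and for $v=T(y)$ with $\theta=1$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{s.pomega}. We call a random array $c$ \emph{admissible of degree $m$} if its entries are polynomials of degree at most $m$ in the matrix $X=(X_{ij})$, the entry $c_{ij}$ does not depend on $X_{ij}$, and permuting the rows of $X$ permutes the rows of $c$ in the same way. The \emph{size} of a random array is
\[
[c]_s=\big\|\sigma(c)+\Row_4(c)+k^{-\vartheta}|c|_\infty\big\|_s .
\]
We write $E_{ij}$ for averaging over $X_{ij}$.

In the rest of this section all degrees $m$ and exponents $s$ are at most $(\log k)^C$, and all random variables are bounded by $\exp((\log k)^C)$. Hence $\Omega^c$ contributes at most $\exp(-k^{\vartheta/3})$ to each $L^s$ norm. This is far below the bounds we use, and we omit it. We always take $s\ge\log^4k$, so a maximum over $nk^2$ indices costs at most a factor $2$ in $L^s$.

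\begin{lemma}\label{l.noise}
Let $c$ be admissible of degree $m\ge q$, and let $h=h(c)$. Then
\begin{align}
\big\|\Row_{64}(h)+\Col_{32q}(h)+s^{-1/2}|h|_\infty\big\|_s&\le Cm^2\sqrt q\,[c]_s,\label{e.n1}\\
\|\Lambda(u(c))\|_s&\le Cm^2q\,[c]_s,\label{e.n2}\\
\|\max_i|\bar h_i|\|_s&\le k^{-2/5}[c]_s.\label{e.n3}
\end{align}
If $m\le q(\log\log k)^C$, then also
\begin{equation}\label{e.n4}
\|\max_{i,j}|E_{ij}h_{ij}|\|_s\le k^{-2/5}[c]_s .
\end{equation}
\end{lemma}

\begin{proof}
The term with index $(i',l)$ in $h(c)$ is $X_{i'l}$ times an array-valued polynomial of degree less than $3m$ which does not depend on $X_{i'l}$. By Lemma~\ref{l.dec} we may multiply the terms by independent signs, at the cost of a factor $Cm^2$. Given $X\in\Omega$, the resulting array is $B\epsilon$, where the rows of $B$ have length at most $\sigma(c)$ and $\|B\|\le k^\vartheta|c|_\infty$. We apply Khintchine's inequality to each entry, and (K2) with equal weights to each row and column of the array. Since $n^{-1/(32q)}\le k^{-1/64}$ and $\sqrt s\,k^{2\vartheta-1/64}=o(1)$, this gives \eqref{e.n1}.

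By \eqref{e.gram}, $\bar h_i=\beta\sum_{i'\ne i,\,l}c_{i'l}\ip{T_i}{a_{i'l}}$. Decoupling and Lemma~\ref{l.omega}(c) bound its norm by $Cm^2\beta\sqrt{sq}\,[c]_s$. This gives \eqref{e.n3}.

In $\ip{u(c)}{\rho_J(X_i)}$, the $i$-th row of $c$ contributes at most $|\beta\sum_jc_{ij}a_{ij}|\le q\Row_4(c)$. We remove this contribution and decouple, simultaneously, all the scalar products defining $\Lambda$. Given $X\in\Omega$, each of them is then a Rademacher sum with variance at most $Cq^2\Row_4(c)^2/(k\theta^{3/4})$, where $\theta$ is as in Lemma~\ref{l.omega}(c). By \eqref{e.count}, at most $e^{3k\theta^{3/4}}$ of them have a given $\theta$. Also $k\theta^{3/4}\ge k^{1/4}\ge s$. Hoeffding's inequality and a union bound give \eqref{e.n2}.

Since $a_{ij}$ is odd in $X_{ij}$,
\[
E_{ij}h_{ij}=\sum_{i'\ne i,\,l}(c_{i'l}-E_{ij}c_{i'l})\ip{a_{ij}}{a_{i'l}} .
\]
The polynomial $c_{i'l}$ is symmetric in the rows other than $i'$, and each of its monomials meets at most $m$ rows. Hence $\|c_{i'l}-E_{ij}c_{i'l}\|_2^2\le m\|c_{i'l}\|_2^2/(n-1)$. As $s^{m/2}=k^{o(q)}$ and $n\ge k^{q/2}$, (K1) gives $\|c_{i'l}-E_{ij}c_{i'l}\|_s\le k^{-1/2}[c]_s$. Decoupling and Lemma~\ref{l.omega}(a) now give \eqref{e.n4}.
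\end{proof}

The array we must correct first is
\[
h^0_{ij}=\ip{H_i}{a_{ij}}/\beta=\sum_{i'\ne i}\ip{a_{ij}}{a_{i'j}} .
\]
It is odd in $X_{ij}$. Here we cannot afford the factor $m^2$, so we argue directly.

\begin{lemma}\label{l.start}
The $L^s$ norms of $\Row_{64}(h^0)$, $s^{-1/2}|h^0|_\infty$ and $\max_{i,j,l}\big(\sum_{i'}\omega^{ijl}_{i'}|h^0_{i'l}|^{32}\big)^{1/32}$ are at most $C\sqrt\tau$.
\end{lemma}

\begin{proof}
Given $X_i$, the $i$-th row of $h^0$ is the sum of the independent centered vectors $V_{ii'}$. We symmetrize and apply (K2) and Khintchine's inequality. By Lemma~\ref{l.omega} we may take $\sigma^2=9\tau$ and $\|B\|\le k^\vartheta$. This proves the first two bounds.

For the third, condition on all columns of $X$ except the $l$-th. This determines the weights $\omega^{ijl}_{i'}$. It also determines the matrix $B$ with zero diagonal and $B_{i'i''}=X_{i'l}X_{i''l}\ip{a_{i'l}}{a_{i''l}}$. We have $|h^0_{i'l}|=|\sum_{i''}B_{i'i''}X_{i''l}|$. On $\Omega$ the rows of $B$ have length at most $3\sqrt\tau$, $\|B\|\le k^\vartheta$, and the weights satisfy Lemma~\ref{l.omega}(a). These conditions do not involve the $l$-th column, so (K2) applies.
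\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.corr} for $q\le\log^2k$]
Let $R=\lceil\log_2(9\log\log k)\rceil$, and for $0\le r\le R$ put
\[
t_r=2^{-r-2}\eta,\qquad x_r=\tau^{2^r/3},\qquad m_r=48^rq,\qquad s_r=16^{R-r}\log^4k .
\]
Since $q\le1/\tau\le x_r^{-3}$, for any given $C$ we can choose $\tau_0$ so small that
\begin{equation}\label{e.tau}
C\sqrt\tau\le t_0x_0,\qquad x_0\le1/3,\qquad Cm_{r+1}^2q^2x_r^{16}\le x_r^2\quad\text{for all }r .
\end{equation}

\emph{The inequalities.} Starting from $h^0$, define
\[
g^r_{ij}=h^r_{ij}-E_{ij}h^r_{ij},\quad b^r_{ij}=2t_r(g^r_{ij}/t_r)^{16},\quad c^{r+1}_{ij}=b^r_{ij}-E_{ij}\bar b^r_i,\quad h^{r+1}=h(c^{r+1}).
\]
The entry $g^r_{ij}$ is odd in $X_{ij}$, so $b^r_{ij}$ does not depend on $X_{ij}$. Hence $c^r$ is admissible of degree $m_r\le q(\log\log k)^C$. The subtracted term satisfies $\|\max_{i,j}E_{ij}\bar b^r_i\|_s\le2[b^r]_s$, and therefore $[c^{r+1}]_s\le C[b^r]_s$. We claim that for $0\le r<R$,
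\begin{equation}\label{e.ind}
[b^r]_{s_{r+1}}\le10\sqrt q\,t_rx_r^{16}.
\end{equation}
For $r=0$ this follows from Lemma~\ref{l.start} and \eqref{e.tau}, because $g^0=h^0$ and $k^{-\vartheta}s_0^8=o(1)$. If \eqref{e.ind} holds for $r$, then \eqref{e.n1}, \eqref{e.n4} and \eqref{e.tau} give
\begin{equation}\label{e.next}
\big\|\Row_{64}(g^{r+1})+\Col_{32q}(g^{r+1})+s_{r+1}^{-1/2}|g^{r+1}|_\infty\big\|_{s_{r+1}}\le t_{r+1}x_{r+1}.
\end{equation}
Taking $16$-th powers and using $\sigma\le3\Col_{2q}$, we get \eqref{e.ind} for $r+1$.

Let $L_i=\sum_j(I-E_{ij})$. It is the derivative at $1$ of the noise operator acting on the $i$-th row, which is a contraction for parameters in $[0,1]$. So (K3) gives $\|L_if\|_s\le2m^2\|f\|_s$ for $f$ of degree at most $m$. Since $\bar c^{r+1}_i=L_i\bar b^r_i/k$, the row means of $c^{r+1}$ are at most $k^{-1+o(1)}$ in $L^{s_R}$.

Each of our $L^s$ bounds holds pointwise, up to a factor $e$, with probability at least $1-e^{-s}$. So whp all of them hold together. Let $u'=\sum_{r=1}^Ru(c^r)$. We have $b^r_{ij}/2\ge|g^r_{ij}|-t_r$. Also $|g^R|_\infty=o(1)$ by \eqref{e.next}, because $x_R\le\log^{-3}k$. Hence \eqref{e.effect} and \eqref{e.n4} give
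\[
\frac{\ip{H_i+u'}{a_{ij}}}\beta=\sum_{r=0}^{R-1}\Big(g^r_{ij}+\frac{k-q}{k-1}c^{r+1}_{ij}\Big)+o(1)\ge-\sum_{r}(t_r+et_rx_r^2)-o(1)\ge-\frac34\eta-o(1).
\]
By \eqref{e.n2} and \eqref{e.tau}, $\Lambda(u')\le e\sum_rt_rx_r^2\le\eta/4$.

\emph{The equalities.} Let $s=s_R$ and
\[
e_i=\ip{H_i+u'}{T_i}=\ip{H_i}{T_i}+\sum_{r=1}^R(q\bar c^r_i+\bar h^r_i),\qquad \delta=\|\max_i|e_i|\|_s .
\]
Lemma~\ref{l.mart} with $\ell=k^{1/6}$, \eqref{e.n3} and the bound for the row means give $\delta\le k^{-1/3}$. The array $d_{ij}=-E_{ij}e_i/q$ is admissible, and both $[d]_s$ and $\||d|_\infty\|_s$ are at most $C\delta$. By \eqref{e.effect}, adding $u(d)$ to $u'$ replaces $e_i$ by
\[
e_i+q\bar d_i+\bar h_i(d)=L_ie_i/k+\bar h_i(d).
\]
This raises the degree by at most $2q$ and, by \eqref{e.n3}, multiplies $\delta$ by at most $k^{-1/3}$. After $3q$ such steps the errors are whp at most $k^{-q}$, so their Euclidean norm is at most $k^{-2}$. By \eqref{e.effect}, \eqref{e.n1} and \eqref{e.n2}, these steps together change $\ip{u'}{a_{ij}}/\beta$ and $\Lambda(u')$ by $o(1)$, uniformly in $i,j$.
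\end{proof}

\section{Applications}\label{s.app}

\subsection{Recovery from marginals}

When MLE fails to exist, \cite[Theorem 2.6]{BBS} maximizes the likelihood on a reduced state space, namely the common zero set of the functions in $\B_+$ that vanish on the sample. At $n^*$ this space jumps from the sample to the whole cube.

\begin{corollary}
Let $q\to\infty$, $q=o(k)$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $n=\lfloor(1-\varepsilon)n^*\rfloor$, then whp the reduced state space is $\{X_1,\dots,X_n\}$ and the estimator on it is the empirical distribution. No other probability on $Q_k$ has the same marginals of order $q$.
\item[(b)] If $n=\lfloor(1+\varepsilon)n^*\rfloor$, then whp some strictly positive probability on $Q_k$ has the same marginals of order $q$ as the sample.
\end{itemize}
\end{corollary}

\begin{proof}
Two probabilities have the same marginals of order $q$ if and only if they give equal integrals to all functions in $\B$. In case (a) let $\phi\in\B_+$ be given by Theorem~\ref{t.non}. It identifies the reduced state space. A probability with the empirical marginals gives $\phi$ the integral $0$, so it is supported on the sample. Every function on the sample extends to $\B$, so this probability is the empirical one. For the same reason the reduced family contains all positive densities on the sample. In case (b) MLE exists, and it has the empirical marginals by the likelihood equations.
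\end{proof}

In the language of associative memories, $n^*$ is asymptotically the largest number of random patterns that can all be ground states of a non-constant Hamiltonian of degree at most $q$.

\subsection{Fixed order of interaction}

The next proof adapts the method of Kahn, Kalai and Linial \cite{KKL} to a property that is monotone in both the rows and the columns of the data matrix. As in Friedgut's work \cite{Fr}, it gives sharpness without identifying the threshold.

\begin{theorem}\label{t.fixed}
Fix $q\ge3$ and let $n_k$ be a median of $\nuu$. Then $n_k$ is of order $k^{q-1}$, and $\nuu/n_k\to1$ in probability as $k\to\infty$ along a set of natural density one.
\end{theorem}

\begin{proof}
By Theorem~\ref{t.non}, $\nuu\ge A_1k^{q-1}$ whp for some $A_1=A_1(q)>0$. For an upper bound, let $\phi\in\B_+$ vanish on the sample. Write $\phi=\phi_0+x_j\phi_1$, where $\phi_0,\phi_1$ do not depend on $x_j$. The sample misses the set $\{x_j\phi_1>0\}$. If $\phi_1\ne0$, this set has measure at least $2^{-q}$, because a non-zero polynomial of degree at most $q-1$ is non-zero on at least a fraction $2^{1-q}$ of the cube. For given $j$, these sets have Vapnik--Chervonenkis dimension at most $d=\dim\B^{k-1}_{q-1}$. By \cite{BEHW}, a sample of size $O_q(d)$ meets all of them with probability at least $1-e^{-d}$. If this happens for every $j$, then $\phi=0$.Hence $A_1k^{q-1}\le\nuu\le A_2k^{q-1}$ whp.

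Let $f$ be the indicator of $\{\nuu\le n\}$, as a function of the $n\times k$ matrix $X$, and let $p(k,n)=\EE f$. Deleting a row can only decrease $f$, and deleting a column can only increase it. Put
\[
I_1=n\big(p(k,n)-p(k,n-1)\big),\qquad I_2=k\big(p(k-1,n)-p(k,n)\big).
\]
The decrease caused by deleting row $i$ is the indicator of an event of probability $I_1/n$. It has the same Fourier coefficients as $f$ at all monomials that meet row $i$. The analogous statement holds for columns. So the monomials meeting more than $L$ rows or more than $L$ columns carry Fourier weight at most $(I_1+I_2)/L$.

The other non-constant monomials have degree at most $L^2$. By the dual form of (K1) with $p=4$, their weight is at most $n3^{L^2}(I_1/n)^{3/2}$. Take $L=\frac12\sqrt{\log n}$. For large $n$ we obtain
\[
p(k,n)\big(1-p(k,n)\big)\le(I_1+I_2+1)/L ,
\]
since the last weight is at most $1/L$ if $I_1\le L$, and the inequality is trivial otherwise.

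Sum this over $K<k\le2K$ and $\frac12A_1K^{q-1}\le n\le2A_2(2K)^{q-1}$. The differences in $I_1$ telescope in $n$, and those in $I_2$ telescope in $k$. So the total is $O(K^q/\sqrt{\log K})$. Thus for all but $o(K)$ values of $k$, the sum of $p(k,n)(1-p(k,n))$ over this range of $n$ is $o(K^{q-1})$. For such $k$ and every fixed $\eta>0$, only $o(k^{q-1})$ values of $n$ satisfy $\eta\le p(k,n)\le1-\eta$. Letting $K$ run through the powers of $2$ completes the proof.
\end{proof}

\begin{remark}\label{r.open}
By Theorem~\ref{t.main}, both $\liminf_kn_k/n^*$ and $\limsup_kn_k/n^*$ tend to $1$ as $q\to\infty$. We do not determine these limits for a given $q$, and we do not remove the exceptional set of $k$ from Theorem~\ref{t.fixed}. The case $q=2$ and the case of $q$ proportional to $k$ are not treated here.
\end{remark}

\appendix
\section{Appendix}\label{s.proofs}

\subsection{Proof of Lemma~\ref{l.kernel}}

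Pair each negative coordinate of $z$ with a different positive one. A fraction $o=1-2\theta$ of the coordinates stays unpaired. The sets $S$ that split some pair cancel in $K_r(z)$, as we see by switching the element of the first split pair. So $K_r(z)=\sum_a(-1)^ap_a$, where $p_a$ is the probability that a random $r$-set consists of $a$ pairs and $r-2a$ unpaired coordinates. Drawing its elements one by one, we get
\[
p_a\le\binom r{2a}(2a-1)!!\,(3\theta/k)^a\,o^{r-2a}.
\]
If $\theta\le1/4$, then $p_a\le o^rx^a/a!$ with $x=6r^2\theta/k\le r\theta$. Therefore
\[
\sum_ap_a\le e^{-2r\theta+x}\le e^{-r\theta},\qquad \sum_{a\ge1}p_a\le xe^{-r\theta}\le3r/k .
\]
If $1/4\le\theta\le1/2$, then $\sum_ap_a\le(o+\sqrt{3\theta r/k})^r\le(3/5)^r\le e^{-r\theta}$.\qed

\subsection{Proofs of Lemmas~\ref{l.tame} and~\ref{l.mart}}

Let $p=ky^{2/d}/(2e^2q)\ge2$. By (K1), $\|Y\|_p\le(2pq/k)^{d/2}=ye^{-d}$. So $\PP(Y>y)\le e^{-dp}$, which gives \eqref{e.tail}.

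Next, $kz_0^{2/q}\ge k^{1/4}$ if $q\le\log k$, and $kz_0^{2/q}\ge e^{-9/4}k$ otherwise. In both cases $kz_0^{2/q}/\log N\to\infty$. As $\log N\ge q$, \eqref{e.tail} applies for all $z\ge z_0$ and gives tameness; for $d=q-1$ we use $z^{1/(q-1)}\ge z^{2/q}$ for $z\le1$. Integrating the tail bounds the expectation in \eqref{e.negl} by $2\exp(-kz_0^{2/q}/48)$, which is negligible.

For Lemma~\ref{l.mart} take $\lambda=\pm\sqrt{\ell k}/96$. Then $|\lambda|\le k/48$ and $|\lambda|z_0\le1$. We use $e^x\le1+x+x^2$ on $\{|Z_i|\le z_0\}$ and \eqref{e.negl} on the complement. Given $\mathcal F_{i-1}$, this yields
\[
\log\EE e^{\lambda(Z_i-\EE Z_i)}\le\lambda^2A/N+N^{-2}.
\]
Iterating over $i$ and applying Markov's inequality proves the lemma.\qed

\subsection{Proof of Lemma~\ref{l.sample}}\label{s.psample}

Fix $v$ and write $Z=Z_1(v)$. By \eqref{e.negl}, $\EE\exp(k|Z|^{2/3}\one_{|Z|>z_0}/48)\le1+N^{-2}$. So the first bound in (a) fails with probability at most $e^{-3k}$, for a suitable $C$. Also, $\EE\exp(z_0^{-2}Z^2\one_{|Z|\le z_0})\le1+2z_0^{-2}/N$. So the second bound fails with probability at most $\exp(-z_0^{-2}/k)=\exp(-k^{5/4})$. A union bound over $\V$ proves (a).

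Part (b) follows from \eqref{e.negl}. Both (a) and (b) fail with negligible probability, so $\EE\max_i\sum_{i'\ne i}\ip{T_i}{T_{i'}}^2\le4/k$. Since $\log n=o(k)$, (K5) gives (c).

For (d) let $\lambda=k\sqrt{(2\log2)/\alpha}$. Then $\lambda z_0=o(1)$, and the mean of $Z\one_{|Z|\le z_0}$ is negligible. Hence
\[
n\log\EE\exp(\lambda Z\one_{|Z|\le z_0})\le(1+o(1))\frac{n\lambda^2}{2N}\le(1+o(1))k\log2 .
\]
For fixed $\eta>0$, the sum in (d) therefore exceeds $\sqrt{2\alpha\log2}+\eta$ with probability at most $2^{-k}e^{-\lambda\eta+o(k)}$. We sum over $y$.

Finally, (e) follows from \eqref{e.count} and Lemma~\ref{l.mart}, applied given $X_i$ with $\ell=3k\theta_0^{3/4}+\log n$.\qed

\subsection{Proof of Lemma~\ref{l.dec}}\label{s.pdec}

The sum $\sum_\nu\epsilon_\nu X_\nu F_\nu$ has the same law as $Y=\sum_\nu\epsilon_\nu F_\nu$. For a set $I$ of indices, let $E_I$ denote averaging over $(X_\nu)_{\nu\in I}$. Then $Y_I=\sum_{\nu\in I}X_\nu E_IF_\nu$ has the same law as $\sum_{\nu\in I}\epsilon_\nu E_IF_\nu$. The latter is the conditional expectation of $Y$ given $(\epsilon_\nu)_{\nu\in I}$ and $(X_\nu)_{\nu\notin I}$. So $\|Y_I\|_s\le\|Y\|_s$.

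Let $I$ contain each index independently with probability $t\in[0,1]$. The average of $Y_I$ over $I$ is
\[
g(t)=t\sum_\nu X_\nu F_\nu\big((1-t)X\big),
\]
where each $F_\nu$ is written in multilinear form. This is a polynomial in $t$ of degree at most $m$, with $\|g(t)\|_s\le\|Y\|_s$ and $g'(0)=\sum_\nu X_\nu F_\nu$. We conclude by (K3).\qed

\subsection{Proof of Lemma~\ref{l.omega}}\label{s.pomega}

(a) Given $X_i$, the weights $\omega_{i'}=\omega^{ijl}_{i'}$ are independent. Each is at most $1$, has mean $1/N'$, and is the square of a polynomial of degree $q-1$. By \eqref{e.tail}, $\omega_{i'}\le k^{(\vartheta-1)(q-1)}\le1/k$, except with probability $\exp(-k^\vartheta/24)$. In that case $(N'\omega_{i'})^{q/(q-1)}\le k^{\vartheta q}$. By (K1),
\[
\EE(N'\omega_{i'})^{q/(q-1)}\le\Big(\frac{q+1}{q-1}\Big)^q\le8 .
\]
Since $n\ge k^{q/2}$, Hoeffding's inequality for the truncated variables gives $n^{-1}\sum_{i'}(N'\omega_{i'})^{q/(q-1)}\le9$, except with further probability $e^{-k}$. H\"older's inequality then yields
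\[
\sum_{i'}\omega_{i'}c_{i'l}^2\le9\tau\Col_{2q}(c)^2
\]
for every $c$. This implies the remaining assertions of (a).

(b) The sum $\sum_ia_{ij}a_{ij}^\top$ has mean $(n/N')\pi_j$. By (K4) it is at most $(k^\vartheta/q)\pi_j$, except with probability $N\exp(-k^\vartheta/q)$. Summing over $j$ gives $\|G\|\le k^\vartheta$. Given $X_i$, the mean of $\sum_{i'}V_{ii'}V_{ii'}^\top$ is $(n-1)/N'$ times the Gram matrix of $(a_{ij})_j$, so its norm is at most $\tau q\le1$. By (a), $|V_{ii'}|^2=\sum_j\omega^{ijj}_{i'}\le1$. We apply (K4) to $V_{ii'}\one_{|V_{ii'}|\le1}$.

(c) For $v=T(y)$ we may take any $J$ of size $\lfloor k/2\rfloor$ and $\theta=|J|/k$, which only changes the constant. In both cases $v$ is then a unit vector, and $v_Sw_S(y)$ depends only on $|S\cap J|$. So $|\pi_jv|$ is constant on $J$ and on its complement, whence $|\pi_jv|^2\le q/|J|$ for all $j$. Put
\[
A_j(x)=\ip{a_j(x)}v,\qquad Z(x)=q^{-1}\theta^{3/4}\sqrt k\,\Big(\sum_jA_j(x)^4\Big)^{1/2}.
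\]
We have $\max_j|A_j|\le\sqrt{q/|J|}$ and $\sum_jA_j^2\le q$, so $Z\le1$. Also $\EE\sum_jA_j^2=q/N'$.

We claim that $\EE Z\le3/N'$. If $|J|\le k^{1/3}$, then $\theta^{3/4}\sqrt k\le1$ and the claim is clear. Otherwise, note that $A_j(x)$ depends on $j$ only through $x_jy_j$ and $\one_{j\in J}$. Each of the four resulting classes has at least $|J|/4$ elements, except with the negligible probability $4e^{-|J|/8}$. Then $\max_jA_j^2\le4\sum_jA_j^2/|J|$, so $Z\le2\sum_jA_j^2/q$. The claim follows.

The function $\sqrt Z$ is a norm of the vector $(x_jA_j(x))_j$, which is homogeneous of degree $q-1$. So $Z$ is tame by Lemma~\ref{l.tame}, and \eqref{e.negl} gives $\EE e^{kZ/48}\le1+k/N'$. Hence $\sum_iZ(X_i)\le C$, except with probability $e^{-3k}$. We take a union bound over $v$. By the Cauchy--Schwarz inequality in each row,
\[
\sum_{i,j}c_{ij}^2\ip{a_{ij}}v^2\le q\theta^{-3/4}\Row_4(c)^2\sum_iZ(X_i),
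\]
which proves (c).\qed

\end{document}
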